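# Nearly Matching the Best Diagonal Scaling of the Accelerated Gradient Method Without Gradients at Rejected Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Rescaling the variables can make an accelerated gradient method much faster, but the best scaling is rarely known. We give a randomized method for smooth convex minimization that evaluates the gradient only at accepted points, and corrects its scaling at rejected points from a few function values. It works in exact arithmetic and needs rough bounds on the problem, which enter its guarantees only through logarithms. With probability at least 3/4 it attains, up to logarithmic factors, the error bound of Nesterov's method under the best diagonal scaling.

For a strongly convex function of $n$ variables whose best diagonally scaled condition number is at most $\kappa$, each halving of the expected error costs $\tilde O(\sqrt\kappa)$ gradients and $\tilde O(n+\sqrt\kappa)$ function values. Two lower bounds complement these results. For convex functions, every randomized method with our error bound needs $\Omega(n/\ln n)$ evaluations in the worst case. For strongly convex functions with $n\ge\kappa^2$, every deterministic method needs $\Omega(\kappa)$ evaluations in the worst case to halve the error.

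## 1. Introduction

We consider the problem

$$\text{minimize } f(x),\qquad x\in R^n,$$

where $f$ is convex and differentiable and has a minimizer $x_*$. We write $f_*=f(x_*)$, $\|\cdot\|$ for the $l_2$ norm, and $\|v\|_D^2=v^TDv$.

The analysis of the PSB trust region method by Powell [1975] uses a gradient at every rejected trial point. Khalfan, Byrd, and Schnabel [1998] showed that a scalar update, computed from the function value alone, can take its place. They also identified an obstacle. Their method is sensitive to the scaling of the variables, and the scale-invariant update that they could analyze needs the gradient at the rejected point after all. This raises a basic question: can function values at rejected points give a method the full benefit of good scaling?

We study this question for diagonal scalings, that is, for the choice of units of the variables. Call a positive diagonal matrix $D$ *admissible* if, for all $x$ and $y$,

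$$f(y)-f(x)-\nabla f(x)^T(y-x)\le\tfrac12\|y-x\|_D^2. \tag{1.1}$$

Given such a $D$, the accelerated gradient method (Nesterov [2004]) has error $O(\|x_0-x_*\|_D^2/T^2)$ after $T$ gradient evaluations. Suppose that in addition

$$f(y)-f(x)-\nabla f(x)^T(y-x)\ge\tfrac1{2\kappa}\|y-x\|_D^2. \tag{1.2}$$

Then it reduces the error by a factor $\epsilon$ with $O(\sqrt\kappa\ln(1/\epsilon))$ gradients. Our aim is to match these bounds for the best $D$ without knowing it.

The closest earlier work is the multidimensional backtracking method of Kunstner, Portella, Schmidt, and Harvey [2023]. It takes $O(\sqrt n\,\kappa\ln(1/\epsilon))$ accepted steps. Its number of rejected steps is of order $n$ times a logarithm of the unscaled condition number, and each of them uses a gradient. The online scaling method of Gao, Chu, Ye, and Udell [2024] attains $O(\kappa\ln(1/\epsilon))$ asymptotically.

One can also estimate the diagonal of the Hessian from $n$ function values and then apply Nesterov's method. This too gives $O(\kappa\ln(1/\epsilon))$ gradients, because that scaling can square the optimal condition number, even for quadratics (Jambulapati et al. [2023]). Accelerated coordinate descent needs $O(n\sqrt\kappa\ln(1/\epsilon))$ partial derivatives (Nesterov [2012], Lee and Sidford [2013]). Accelerated versions of AdaGrad replace $\|x_0-x_*\|_D^2$ by the trace of $D$ times the squared $l_\infty$ diameter of a given domain (Ene, Nguyen, and Vladu [2021]). None of these results gives the accelerated bound for the best scaling with a gradient count free of powers of $n$.

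We obtain such a bound in exact arithmetic. Suppose that a number $K$ is known such that the diagonal entries of an admissible $D$, and the distance $\|x_0-x_*\|_D$, lie in $[1/K,K]$. Let $\ell$ be of order $\ln(KnT)$. Our method uses $T+1$ gradients and $O(T\ell+n\ell^2)$ function values, and with probability at least 3/4 its error is

$$O\big(\ell^3\|x_0-x_*\|_D^2/T^2\big).$$

Under (1.2), restarts give $\tilde O(\sqrt\kappa\ln(1/\epsilon))$ gradients, where $\tilde O$ hides powers of $\ln(n\kappa)$. This last bound does not depend on how badly the problem is scaled.

The method keeps a weighted sum $\theta$ of negative gradients and a positive scale $h_i$ for each variable. Its trial points are generated from the function

$$\varphi(\theta,h)=\frac{r^2}{h}\cosh\frac{\theta}{h},$$

where $r$ is a small number. With positive weights $a_k$ and $A_k$ specified below, we associate with a trial point $x$ at the iterate $x_k$ the quantities

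$$\delta=a_{k+1}(\nabla f(x)-g_k),\qquad b=A_k\big(f(x_k)-f(x)-\nabla f(x)^T(x_k-x)\big),$$

$$t_i=\delta_i/h_i,\qquad \varphi_i=\varphi(\theta_i,h_i),\qquad Q=\sum_i\varphi_it_i^2,$$

where $g_k=\nabla f(x_k)$. We will see that $\|\delta\|_{D^{-1}}^2\le 6b$ for every admissible $D$. The method tests a similar inequality with $\mathrm{diag}(\varphi_i/h_i^2)$ in place of $D^{-1}$. If the test fails, it doubles a single $h_i$, chosen with probability proportional to $t_i^2$.

Neither the test nor the choice of $i$ requires the whole vector $\nabla f(x)$. For $u\neq0$, the quotient

$$\frac{f(x+\omega u)-f(x)}{\omega},\qquad \omega=\frac{r^2}{K\|u\|^2}, \tag{1.3}$$

is within $r^2$ of $\nabla f(x)^Tu$ if an admissible $D$ has entries at most $K$. So $b$, or any linear combination of the $t_i$, can be found to within $r^2$ from one more function value. This is the meaning of "estimate" below. The number $C_0$ is a sufficiently large absolute constant.

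**Algorithm 1.1: Accelerated Method with Scaling from Function Values.**

**Step 0** Given $x_0$, an integer $T\ge1$, and $K\ge2$, set
$$\ell=\lceil C_0\ln(KnT)\rceil,\quad r=e^{-\ell},\quad m=40\ell,\quad a_k=k+m,\quad A_k=\tfrac12a_k(a_k+1).$$
Evaluate $f(x_0)$ and $g_0$. Set $k=0$, $\theta=0$, and $h_i^2=r^2+16m\,a_0^2g_{0,i}^2$.

**Step 1** If $k=T$, or if some $\varphi_i$ or $h_i$ exceeds $1/r$, then stop and return $x_k$.

**Step 2** Evaluate $f$ at the trial point $x$ given by
$$z_i=\frac{r^2}{h_i^2}\sinh\frac{\theta_i-a_{k+1}g_{k,i}}{h_i},\qquad x=\frac{A_kx_k+a_{k+1}(x_0+z)}{A_{k+1}}.$$

**Step 3** Let $\hat b$ be the estimate of $b$. For each of $\ell$ independent standard normal vectors $\zeta$, estimate $\sum_i\sqrt{\varphi_i}\,t_i\zeta_i$. Let $\hat Q$ be the mean of the squares of these estimates.

**Step 4** If $\hat Q\le\hat b/32+r$, then accept. Set $x_{k+1}=x$ and evaluate $g_{k+1}$. Replace $\theta$ by $\theta-a_{k+1}g_{k+1}$ and each $h_i^2$ by $h_i^2+16m\delta_i^2$. Set $k=k+1$ and go to Step 1.

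**Step 5** Otherwise reject, and set $J=\{1,\dots,n\}$. While $|J|>1$, do the following:

- split $J$ into two halves as evenly as possible;
- for each half, estimate $t^T\zeta$ for two new standard normal vectors $\zeta$ supported on that half;
- replace $J$ by the half whose two estimates have the larger sum of squares.

Double $h_i$ for the remaining index $i$, and go to Step 1.

The method needs $O(n)$ storage, and $O(n)$ arithmetic per evaluation. Several of its ingredients are known. The averaging in Step 2, with the previous gradient used as a prediction, follows Cutkosky [2019] and Joulani, Raj, György, and Szepesvári [2020]. Exponential and hyperbolic potentials are familiar in online learning (Orabona and Pál [2016], Ghai, Hazan, and Singer [2020]). Sampling a coordinate from linear measurements is a standard task for data streams (Monemizadeh and Woodruff [2010]). The new elements are the update at rejected points and the proof that, in expectation, it does not increase the potential that governs the accelerated rate.

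## 2. Convergence of the New Method

We use the following assumptions.

**Assumptions**

(A1) $f$ is convex and differentiable on $R^n$, and has a minimizer $x_*$.

(A2) There is an admissible $D$ whose diagonal entries lie in $[1/K,K]$ and for which $R=\|x_0-x_*\|_D$ lies in $[1/K,K]$.

The matrix $D$ appears only in the analysis, so it may be the one that minimizes $R$. We take $C_0$ so large that the finitely many inequalities of the form $C(\ell KnT)^p\le e^{\ell/11}$ needed below, with absolute constants $C$ and $p$, all hold.

By (A1) and (1.1), for all $x$ and $y$,

$$\tfrac12\|\nabla f(y)-\nabla f(x)\|_{D^{-1}}^2\le f(y)-f(x)-\nabla f(x)^T(y-x)$$

(Nesterov [2004], Theorem 2.1.5). Since $a_{k+1}^2\le3A_k$, every trial satisfies

$$\|\delta\|_{D^{-1}}^2\le6b. \tag{2.1}$$

The proof proceeds as follows. We first count evaluations and bound $\theta$ and $g_k$ in terms of $h$. We then determine what Steps 3 and 5 achieve. Finally we show that a potential function does not increase at accepted points, and does not increase in expectation at rejected points.

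**Lemma 2.1** For any differentiable $f$, Algorithm 1.1 rejects at most $4n\ell$ points. It evaluates at most $T+1$ gradients and $1+2\ell(T+4n\ell)$ function values.

**Proof.** Each $h_i$ starts at $r$ or more, never decreases, and is doubled only when it is at most $1/r$. It is therefore doubled at most $1+2\ell/\ln2\le4\ell$ times. A trial uses at most $2+\ell+4\lceil\log_2n\rceil\le2\ell$ function values. □

**Lemma 2.2** At every trial, $a_{k+1}|g_{k,i}|\le h_i$ for all $i$. At all times, $|\theta_i|\le mh_i/4$.

**Proof.** Fix $i$ and omit it. Let $\theta_j$ be the value of $\theta$ after $j$ accepted steps. Put $\delta_0=a_0g_0$ and $\delta_j=a_j(g_j-g_{j-1})$. Since $h^2\ge16m\sum_{j\le k}\delta_j^2$, the sum of any $m$ or fewer of the numbers $|\delta_0|,\dots,|\delta_k|$ is at most $h/4$.

Whenever the algorithm passes Step 1, $\cosh(\theta/h)=\varphi h/r^2\le e^{4\ell}$, so that $|\theta|\le5\ell h=mh/8$. As $h$ never decreases, at the current trial $|\theta_j|\le mh/8$ for all $j\le k$.

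If $k<m$, then $a_{k+1}\le2a_j$ for all $j\ge0$. Hence $a_{k+1}|g_k|\le2\sum_{j\le k}|\delta_j|\le h/2$.

If $k\ge m$, consider the indices $k-m<j\le k$. For these, $a_{k+1}\le2a_j$, and so $a_{k+1}|g_k-g_j|\le h/2$. Let $\bar g$ be the average of these $g_j$ with weights $a_j$. Then

$$a_{k+1}|\bar g|\le\frac2m|\theta_k-\theta_{k-m}|\le\frac h2,$$

and $a_{k+1}|g_k|\le h$ follows.

Finally, $\theta$ changes only at an accepted step. With $h$ denoting the updated scale, we then have

$$|\theta_{k+1}|\le|\theta_k|+a_{k+1}|g_k|+|\delta_{k+1}|\le(m/8+2)h\le mh/4.\qquad\square$$

Let $\tilde Q$ be the value that $\hat Q$ would have if the estimates were exact. We call a trial *reliable* if $Q/2\le\tilde Q\le2Q$. The *exact index* is the one that Step 5 would select with the same random vectors and exact estimates.

**Lemma 2.3** Suppose that (A1) and (A2) hold. Conditionally on the past, a trial is unreliable with probability at most $2e^{-\ell/11}$. A reliable trial satisfies

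$$Q\le b/8+5r\quad\text{if it is accepted}, \tag{2.2}$$

$$Q\ge b/128+r/8\quad\text{if it is rejected}. \tag{2.3}$$

Given a reliable rejection, the exact index equals $i$ with probability $t_i^2/\|t\|^2$, and Step 5 selects a different index with probability at most $18nr$.

**Proof.** The variable $\tilde Q$ is $Q/\ell$ times a chi-square variable with $\ell$ degrees of freedom. The Chernoff bound gives the first statement.

Since $|\hat Q^{1/2}-\tilde Q^{1/2}|\le r^2$, a reliable trial has $Q\le4\hat Q+4r^4$ and $\hat Q\le4Q+2r^4$. Together with $|\hat b-b|\le r^2$, these give (2.2) and (2.3).

Suppose that $J$ is split into $J_1$ and $J_2$, and write $t_J$ for the restriction of $t$ to $J$. The exact sums of squares $Y_1$ and $Y_2$ are independent exponential variables with means $2\|t_{J_1}\|^2$ and $2\|t_{J_2}\|^2$. Hence $Y_1>Y_2$ with probability $\|t_{J_1}\|^2/\|t_J\|^2$. It follows that the exact search visits $J$ with probability $\|t_J\|^2/\|t\|^2$. In particular, the exact index has the stated distribution.

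The estimation errors can change the comparison at $J$ only if $|\sqrt{Y_1}-\sqrt{Y_2}|\le3r^2$. One of the two halves has norm at least $\|t_J\|/\sqrt2$, and the corresponding $\sqrt Y$ has density at most $1/\|t_J\|$. So this event has probability at most $6r^2/\|t_J\|$. Summing over the $n-1$ sets that can be split, with their visiting probabilities, bounds the probability of any change by $6nr^2/\|t\|$. By (2.3) and $\varphi_i\le1/r$, we have $\|t\|^2\ge rQ\ge r^2/8$, which gives the bound $18nr$. □

Let $v=x_*-x_0$ and $\gamma=1/(192m)$. The potential is

$$X=A_k(f(x_k)-f_*)+\sum_i\varphi_i-\theta^Tv+\gamma\|h\|_{D^{-1}}^2+6m^3R^2+20r(T-k).$$

By Lemma 2.2,

$$\theta^Tv\le\frac m4\|h\|_{D^{-1}}R\le\frac\gamma2\|h\|_{D^{-1}}^2+6m^3R^2.$$

Therefore, at all times,

$$X\ge A_k(f(x_k)-f_*)+\sum_i\varphi_i+\frac\gamma2\|h\|_{D^{-1}}^2\ge0. \tag{2.4}$$

Initially $f(x_0)-f_*\le R^2/2$, $\|g_0\|_{D^{-1}}\le R$, and $\varphi_i\le r$. Since $R\ge1/K$, the initial value of the potential satisfies

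$$X_0\le\tfrac12m^2R^2+nr+\gamma(nKr^2+16m^3R^2)+6m^3R^2+20rT\le8m^3R^2. \tag{2.5}$$

We will use the following elementary properties of $\varphi$, in which subscripts denote derivatives and $h'\ge h$:

$$|\varphi_\theta|\le\frac\varphi h,\qquad \varphi_{\theta\theta}=\frac{\varphi}{h^2},\qquad \varphi(\theta+s,h)\le e^{|s|/h}\varphi(\theta,h),\qquad \varphi(\theta,h')\le\frac h{h'}\varphi(\theta,h). \tag{2.6}$$

**Lemma 2.4** Suppose that (A1) and (A2) hold. A reliable accepted trial does not increase $X$.

**Proof.** Write $a=a_{k+1}$. We have $A_k(x-x_k)=a(x_0+z-x)$, and by convexity $f(x)-f_*\le g_{k+1}^T(x-x_*)$. The definition of $b$ then gives

$$A_{k+1}(f(x)-f_*)-A_k(f(x_k)-f_*)\le a\,g_{k+1}^T(z-v)-b. \tag{2.7}$$

Next fix a coordinate and omit its index. Put $\hat\theta=\theta-ag_k$ and $\hat\varphi=\varphi(\hat\theta,h)$, so that $z=\varphi_\theta(\hat\theta,h)$. The updated values are $\hat\theta-\delta$ and $h'=(h^2+16m\delta^2)^{1/2}$. We claim that

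$$\varphi(\hat\theta-\delta,h')\le\hat\varphi-z\delta+\tfrac e2\hat\varphi t^2. \tag{2.8}$$

If $|t|\le1$, we replace $h'$ by $h$ and apply Taylor's theorem and (2.6). If $|t|>1$, then $h'\ge|\delta|$ and $h'\ge eh$. By (2.6), the left side of (2.8) is then at most $e\varphi(\hat\theta,h')\le\hat\varphi$, while $z\delta\le\hat\varphi|t|\le\hat\varphi t^2$. This proves the claim.

Convexity of $\varphi$ in $\theta$ gives $\hat\varphi\le\varphi(\theta,h)-azg_k$. Lemma 2.2 and (2.6) give $\hat\varphi\le e\varphi(\theta,h)$. We insert these bounds in (2.8), use $ag_k+\delta=ag_{k+1}$, and sum over the coordinates. The result is that $\sum_i\varphi_i$ increases by at most $-a\,g_{k+1}^Tz+4Q$.

The term $-\theta^Tv$ increases by $a\,g_{k+1}^Tv$. By (2.1), the term $\gamma\|h\|_{D^{-1}}^2$ increases by $16m\gamma\|\delta\|_{D^{-1}}^2\le b/2$. Adding these changes to (2.7), we find that $X$ increases by at most

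$$-b+4Q+b/2-20r,$$

which is nonpositive by (2.2). □

The next lemma explains the sampling probabilities. Doubling $h_i$ has a cost that depends on the unknown entry $D_{ii}$. Averaging with weights $t_i^2$ turns this cost into $\|\delta\|_{D^{-1}}^2$, which is controlled by the observable quantity $b$.

**Lemma 2.5** Suppose that (A1) and (A2) hold. If the exact index is used at a reliable rejected trial, then the expected change in $X$ is nonpositive.

**Proof.** Doubling $h_i$ decreases $\varphi_i$ by at least $\varphi_i/2$, by (2.6). It increases $\gamma\|h\|_{D^{-1}}^2$ by $3\gamma h_i^2/D_{ii}$, and changes nothing else in $X$. By Lemma 2.3 and (2.1), the expected change is at most

$$\sum_i\frac{t_i^2}{\|t\|^2}\left(\frac{3\gamma h_i^2}{D_{ii}}-\frac{\varphi_i}2\right)=\frac{3\gamma\|\delta\|_{D^{-1}}^2-Q/2}{\|t\|^2}\le\frac{36\gamma b-Q}{2\|t\|^2}.$$

Since $36\gamma=3/(16m)<1/128$, this is negative by (2.3). □

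We can now prove the main result.

**Theorem 2.6** Suppose that (A1) and (A2) hold. Algorithm 1.1 evaluates gradients only at $x_0$ and at accepted points. It uses at most $T+1$ gradients and $1+2\ell(T+4n\ell)$ function values. With probability at least 3/4 it returns $x_T$, and

$$f(x_T)-f_*\le\frac{128\,m^3\,\|x_0-x_*\|_D^2}{T^2},\qquad m=O(\ln(KnT)).$$

**Proof.** The counts are those of Lemma 2.1. Consider a reference run that uses the same random vectors but always takes the exact index. We end this run at its first unreliable trial, if there is one, and set $X=0$ there. We keep $X$ constant once the run has ended.

By (2.4) and Lemmas 2.4 and 2.5, $X$ is a nonnegative supermartingale along the reference run. The maximal inequality and (2.5) show that $X<64m^3R^2$ throughout, with probability at least 7/8.

By Lemmas 2.1 and 2.3, the probability of an unreliable trial, or of a difference between the two runs, is at most

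$$2e^{-\ell/11}(T+4n\ell)+72n^2\ell r\le1/8.$$

So with probability at least 3/4, the actual run satisfies $X<64m^3R^2\le64m^3K^2$ throughout. In that case (2.4) gives $\varphi_i\le X<1/r$ and $h_i^2\le2KX/\gamma<1/r^2$. The algorithm therefore stops only when $k=T$. The error bound follows from (2.4) and $A_T\ge T^2/2$. □

For strongly convex functions, no bounds on $D$ or $R$ are needed.

**Corollary 2.7** Suppose that (1.1) and (1.2) hold for an unknown positive diagonal $D$ and a known $\kappa\ge2$. Let $L=\ln(n\kappa)$ and $0<\epsilon\le1/2$. Then a point whose expected error is at most $\epsilon(f(x_0)-f_*)$ can be found with

$$O\big(\sqrt\kappa\,L^{3/2}\ln(1/\epsilon)\big)\ \text{gradients}\quad\text{and}\quad O\big((nL^2+\sqrt\kappa\,L^{5/2})\ln(1/\epsilon)\big)\ \text{function values}.$$

**Proof.** Let $e_i$ be the $i$th coordinate vector, and compute

$$B_{ii}=2\big(f(x_0+e_i)-f(x_0)-g_0^Te_i\big).$$

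This is the scalar condition of Khalfan, Byrd, and Schnabel [1998] along $e_i$. By (1.1) and (1.2), $D_{ii}/\kappa\le B_{ii}\le D_{ii}$. After rescaling the $i$th variable by $\sqrt{B_{ii}}$, we may therefore assume that $1\le D_{ii}\le\kappa$.

At a point $\bar x$ with $\rho=\|\nabla f(\bar x)\|>0$, apply Algorithm 1.1 to $\hat f(u)=f(\bar x+\rho u)/\rho^2$, starting from $u=0$. This function satisfies (1.1) and (1.2) with the same $D$, and $\|\nabla\hat f(0)\|=1$. Hence

$$\kappa^{-1/2}\le\|\nabla\hat f(0)\|_{D^{-1}}\le R\le\kappa\|\nabla\hat f(0)\|_{D^{-1}}\le\kappa,$$

and (A2) holds with $K=\kappa$. Also $R^2\le2\kappa(\hat f(0)-\hat f_*)$ by (1.2).

Take the least $T$ with $T^2\ge512m^3\kappa$. Then $T=O(\sqrt\kappa L^{3/2})$ and $\ell=O(L)$. By Theorem 2.6, the error is halved with probability at least 3/4. We restart from the better of $\bar x$ and the returned point, so each restart multiplies the expected error by at most 5/8. □

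The bound $\kappa$ can be replaced by a guess $\kappa'$, initially 2. In round $j$, make $\lceil3\ln(40\kappa'^2j^2)\rceil$ restarts with $\kappa'$ in place of $\kappa$, and double $\kappa'$ unless the round has halved $\|\nabla f\|$.

In the rescaled variables, the error lies between $\|\nabla f\|^2/(2\kappa)$ and $\kappa\|\nabla f\|^2/2$. So no round increases $\|\nabla f\|$ by more than a factor $\kappa$. By Markov's inequality, a round with $\kappa'\ge\kappa$ fails to halve it with probability at most $1/(10j^2)$.

Hence, with probability at least 5/6, we have $\kappa'<2\kappa$ throughout and at most $\log_2\kappa$ rounds fail. In that case $P=O(\ln(1/\epsilon)+\ln^2\kappa)$ rounds reduce the error by the factor $\epsilon$. The counts of Corollary 2.7 then hold with $P\ln(\kappa P)$ in place of $\ln(1/\epsilon)$.

## 3. Lower Bounds on the Number of Evaluations

We now show that the additional evaluations cannot in general be avoided. In this section $x_0=0$, and every evaluation returns both $f$ and $\nabla f$. The first construction uses a smoothed maximum with offsets, as in Guzmán and Nemirovski [2015].

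**Theorem 3.1** Let $n\ge320$, and consider a randomized method that makes at most $n/(40\ln n)$ evaluations. There is a function satisfying (A1) and (A2), with $K=2n^6$ and $R^2\le2$, on which the method attains error at most $1/100$ with probability at most $1/4$.

**Proof.** Let $w=n^{-6}$. Choose a subset $S$ of $\{1,\dots,n\}$ uniformly at random. Independently, choose each of $c_1,\dots,c_n$ uniformly from $\{w,2w,\dots,4n^2w\}$. Define

$$f(x)=\frac1{2n}\sum_{i=1}^n(x_i-1)^2+\max\Big\{\sum_{i\in S}\big(\lambda_i(x_i-c_i)-\tfrac w2\lambda_i^2\big):\ \lambda\ge0,\ \sum_{i\in S}\lambda_i\le1\Big\}.$$

The maximizer is $\lambda_i=(x_i-c_i-\nu)_+/w$ for some $\nu\ge0$, and it is the gradient of the second term. An admissible $D$ has $D_{ii}=1/n+1/w$ on $S$ and $D_{ii}=1/n$ elsewhere.

The minimizer of $f$ has coordinates 1 outside $S$. On $S$ its coordinates are $(c_i+w/n)/(1+w/n)$, which lie in $[w,5n^2w]$. Hence $w\le R^2\le1+50n^5w\le2$, and (A2) holds.

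By averaging, it suffices to consider a deterministic method that makes exactly $M=\lfloor n/(40\ln n)\rfloor$ evaluations. Call $i$ *active* at an evaluation if $\lambda_i>0$. For each evaluation that has an active index, record a pair $(j,c_j)$ that maximizes $x_j-c_j$ over $S$. Record also the other active indices that have not yet appeared in the record, and call these *extra*.

Since $\lambda_j\le1$, an active index $i$ satisfies

$$x_j-c_j-w<x_i-c_i\le x_j-c_j.$$

This determines $c_i$. Restricting the maximum in $f$ to the recorded indices does not change the answer to the evaluation. By induction, the record determines all the answers and the output of the method.

There are at most $(5n^3)^M2^{M+q}n^q=(10n^3)^M(2n)^q$ records with $q$ extra indices. Each fixes $q$ distinct offsets, and so has probability at most $(4n^2)^{-q}$. Thus $q\ge5M$ with probability at most

$$2(10n^3)^M(2n)^{-5M}\le1/8.$$

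The records with $q<5M$ produce at most $(320n^8)^M\le e^{9n/40}$ different outputs.

If $f(x)-f_*\le1/100$, then $\|x-x_*\|^2\le n/50$ by strong convexity. The set $\{i:x_i<1/2\}$ then differs from $S$ in at most $n/8$ places. For fixed $x$, this has probability at most $e^{-n/4}$ by Hoeffding's inequality. The probability of success is therefore at most $1/8+e^{-n/40}\le1/4$. □

On these problems, Algorithm 1.1 reaches error $1/100$ with probability at least 3/4 using $O(\ln^{3/2}n)$ gradients and $O(n\ln^2n)$ function values. Its total number of evaluations is thus within a factor $O(\ln^3n)$ of optimal, even among methods that receive the gradient at every point.

The second result concerns strongly convex functions. It shows that, in high dimension, no deterministic method can accelerate the rate $\kappa$ in terms of total evaluations. The hidden directions are chosen as in the resisting oracles of Nemirovski and Yudin [1983]. The main task is to conceal the scaling while preserving (1.2).

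**Theorem 3.2** Let $\kappa\ge4000$ and $n\ge\kappa^2$, and consider a deterministic method that makes at most $\kappa/16000$ evaluations. There is a function satisfying (1.1) and (1.2), for some positive diagonal $D$, on which the output $x$ of the method has

$$f(x)-f_*\ge\tfrac12(f(0)-f_*)>0.$$

**Proof.** Put $\tau=\kappa/50$ and $N=\lfloor\sqrt{\tau/80}\rfloor$. Since $N^2\ge\kappa/16000$, we may assume that the method makes exactly $N^2$ evaluations.

*The functions.* Form $N+1$ blocks, each consisting of $2N$ disjoint groups of $N^2+2$ coordinates. This uses at most $\kappa^2$ coordinates. Group $i$ of block $j$ supports a unit vector $u_{ji}$, and we put $\xi_{ji}=u_{ji}^Tx$. In each block, $N$ groups are *soft*. The other $N$ are *stiff*, and carry the numbers $\lambda_{ji}=1+q/N$, $q=0,\dots,N-1$, in some order. For $\mu\in R^{N+1}$ with $\mu\ge0$, define

$$W_j=N\mu_j^2+\tfrac12\sum_{i\text{ stiff}}\Big[(3\mu_j-\xi_{ji})^2+\tau(|\xi_{ji}|-\lambda_{ji}\mu_j)_+^2\Big]+\tfrac12\sum_{i\text{ soft}}(3\mu_j-\xi_{ji})_+^2,$$

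$$\sigma_j=N^{-1/2}\sum_{i=1}^{2N}\xi_{ji},\qquad \eta_j=N^{-1/2}\sum_{i\text{ soft}}(\xi_{ji}-3\mu_j),$$

$$G(x,\mu)=\tfrac12(\|x\|^2-\|\xi\|^2)+\frac{\|\xi\|^2}{2\tau}+\sum_{j=1}^{N+1}W_j-\sigma_1+\tfrac12\sum_{j=1}^N(\eta_j-\sigma_{j+1})_+^2.$$

Let $f(x)=\min_{\mu\ge0}G(x,\mu)$. Let $D_{ii}$ equal $9\tau$ on the stiff groups and 9 elsewhere.

For fixed $\mu$, the last sum in $G$ contributes curvature at most 6 in $\xi$. Hence $G(\cdot,\mu)$ satisfies (1.1). Moreover, $G-\|x\|_D^2/(2\kappa)$ is jointly convex in $(x,\mu)$. For the soft variables $\xi_{ji}$ this follows from $9/\kappa\le1/\tau$. For the stiff ones it follows from $9\tau/\kappa=0.18$ and the convexity of $\mu^2+\frac12(3\mu-\xi)^2-0.09\xi^2$. In directions orthogonal to all the $u_{ji}$, the curvature is 1.

Partial minimization therefore gives a differentiable $f$ satisfying (1.1) and (1.2). Its gradient is $\nabla_xG$ at the minimizing $\mu$.

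*The answers.* Divide the evaluations into $N$ phases of length $N$. At the start of phase $j$, choose the vectors $u_{ji}$ orthogonal to all earlier evaluation points. At evaluation $q=0,\dots,N-1$ of this phase, take an undeclared group of block $j$ with the largest $|\xi_{ji}|$. Declare it stiff, with $\lambda_{ji}=1+q/N$. The groups left undeclared at the end of the phase are soft.

We answer each evaluation using a function $G'$ in place of $G$. In $G'$, the later blocks and the term $(\eta_j-\sigma_{j+1})_+^2$ are omitted, and each undeclared group contributes $\frac12(3\mu_j-\xi_{ji})^2$ to $W_j$.

To check consistency, let $\mu$ minimize $G'(x,\cdot)$. Let $d$ be the largest value of $(|\xi_{ji}|-\lambda_{ji}\mu_j)_+$ among the declared groups of block $j$. Every group of this block has $|\xi_{ji}|\le2\mu_j+d$. The optimality condition $\partial G'/\partial\mu_j\ge0$ gives

$$\tau d\le2N\mu_j+3\sum_i(3\mu_j-\xi_{ji})\le32N\mu_j+6Nd.$$

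Since $\tau\ge38N^2$, we obtain $d\le\mu_j/N$. So every undeclared group satisfies

$$|\xi_{ji}|\le\big(1+(q+1)/N\big)\mu_j\le2\mu_j.$$

Whatever its eventual status, such a group contributes the same value and derivatives to $G$ as to $G'$. Also $\eta_j\le0$, and $\xi$ vanishes on all later blocks. With $\mu$ set to zero on those blocks, $G$ and $G'$ therefore have the same value and derivatives. By convexity this $\mu$ also minimizes $G(x,\cdot)$, and the answer is correct for the final function.

*The error.* Choose the vectors of block $N+1$ orthogonal to all evaluation points and to the output $x$, and label its groups arbitrarily. Then $\sigma_{N+1}=0$ at $x$. For every $\mu\ge0$, the Cauchy–Schwarz inequality gives

$$\sigma_j-\eta_j=N^{-1/2}\sum_{i\text{ stiff}}(\xi_{ji}-3\mu_j)+6\sqrt N\mu_j\le\sqrt{38W_j}\le W_j+\tfrac{19}2.$$

In addition, $\eta_j-\sigma_{j+1}\le\frac12(\eta_j-\sigma_{j+1})_+^2+\frac12$. Summing both inequalities over $j\le N$ bounds $\sigma_1$, and shows that $f(x)\ge-10N$.

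On the other hand, take $\mu=0$ and let $x$ lie in the span of the soft vectors, with every soft $\xi_{ji}$ equal to $V/\sqrt N$, where $V\geq0$. Then $G=-V+(N+1)V^2/(2\tau)$. Minimizing over $V$ gives

$$f_*\le-\frac{\tau}{2(N+1)}\le-20N.$$

Since $f(0)=0$, the result follows. □

## 4. Discussion

For diagonal scalings of convex problems, the results above separate the two roles of information at trial points. Gradients are needed only at accepted points, and their number is within logarithmic factors of what Nesterov's method uses with the best scaling. Learning the scaling requires a number of further evaluations nearly proportional to $n$ in the worst case, but function values suffice for this purpose.

Randomization serves only to avoid gradients at rejected points. If those gradients are available, one can use the exact $b$ and $Q$ in Step 4. Step 5 can then multiply each $h_i^2$ by $1+3p_i$, where $p_i=t_i^2/\|t\|^2$. On $[0,1]$ we have $1-(1+3p)^{-1/2}\ge p/2$ and $\ln(1+3p)\ge p\ln4$. So Lemma 2.5 holds without the expectation, and there are still at most $4n\ell$ rejections. This gives a deterministic method with the error bound of Theorem 2.6 that uses $O(T+n\ell)$ gradients.

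The results have several limitations. The constants are large, and the difference quotients (1.3) presume exact arithmetic, so we make no claim about practical performance. The savings are greatest when gradients are considerably more expensive than function values. If the two cost the same, cutting plane methods need only about $n$ evaluations per halving of the error, up to logarithms, although they use storage of order $n^2$ (Vaidya [1996]). Algorithm 1.1 is not a Broyden class method, and we do not address the superlinear convergence question raised by Khalfan, Byrd, and Schnabel [1998].

Two questions remain open. Corollary 2.7 pays the term $nL^2$ at every restart, and it may be possible to pay it only once. Also, Theorem 3.2 applies only to deterministic methods. We do not know whether a randomized method can halve the error of a strongly convex function with $\tilde O(\sqrt\kappa)$ evaluations in total.
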